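# An Exact Criterion for Epoch-wise Double Descent in Two-layer Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalisation curve shows epoch-wise double descent if it falls, rises and falls again during training. For decoupled two-layer linear networks, Olmin and Lindsten (2024) gave a necessary condition in terms of inflection points. We replace it by an exact criterion, under the same assumptions on the dynamics. Each pair of active weights determines one interval of time, possibly empty, which we call its window. For any number of weights, the union of the windows is exactly the set of times at which the generalisation error can peak as the amplitudes of the individual error curves vary. For two weights, double descent occurs if and only if the ratio of the amplitudes lies in one explicit interval, and a third descent is impossible. The criterion yields sharp thresholds on the training data. We also show that a two-layer network can have more descents than active weights, and that two weights can produce three descents at every depth greater than two.

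## 1 Introduction

Early stopping rests on the expectation that the generalisation error is U-shaped in training time. Epoch-wise double descent (Nakkiran et al., 2021) breaks this expectation, since the error resumes its decline after a period of overfitting. To know when the first minimum can be trusted, one needs to know when a second descent is possible.

Most theoretical work concerns models with one trained layer. Heckel and Yilmaz (2021) and Pezeshki et al. (2022) trace the phenomenon to features that are learned at different speeds. Stephenson and Lee (2021) give a phase diagram for a particular noise model, and Bodin and Macris (2021) solve the random feature model. A recent preprint (arXiv:2612.20162, Corollary 10.2) places the best stopping time between the extreme per-mode stopping times, and discusses the shape of the risk for two-rate data.

Closest to this paper is the work of Olmin and Lindsten (2024), who study the non-linear dynamics of decoupled two-layer linear networks. They write the generalisation error as a sum of error curves, one for each active weight. Their main result (Proposition 3) states that double descent requires one of these curves to have an inflection point between the earliest and the latest of the individual minima. As they point out, the condition is not sufficient. It does not decide whether double descent occurs even for two weights, and it does not count descents.

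Working in their setting, we

- Give a stronger necessary condition for any number of weights, and prove that it is the best possible condition that does not involve the amplitudes of the curves (Theorem 1(a), (b)).
- Give a necessary and sufficient condition for two weights with prescribed amplitudes (Theorem 1(c)).
- Derive sharp thresholds on the eigenvalues and singular values of the training data (Proposition 1 and Corollary 2).
- Show that the possible number of descents changes with the second layer, and again with the third (Propositions 3 and 4).

Some of our tools come from the study of mixtures. The reduction from all positive combinations to pairs is the signed-ratio monotonicity of Quah and Strulovici (2012); see also Kemperman (1991). Reading off an interval of mixing proportions from a ratio of derivatives is classical for normal mixtures (Robertson and Fryer, 1969; Ray and Lindsay, 2005). Došlá (2009) treats other families, including logistic densities, which correspond to the case $\gamma_i=0$, $\theta_i=1/2$ below. These general principles do not limit how often the ratio turns. Our main new ingredient is a differential inequality for the two-layer dynamics (Lemma 1), which allows at most two turns. The one-layer special cases are included for comparison, and we claim no novelty for them.

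## 2 Preliminaries

The network predicts $\hat y=xW^\top$, with $W=W^{(2)}W^{(1)}$. It is trained by gradient flow on $\frac1{2n}\|Y-XW^\top\|_F^2$, with learning rates $\eta_a,\eta_b\ge0$ for the two layers. As in Olmin and Lindsten (2024), we assume
$$n^{-1}X^\top X=V\Lambda V^\top,\qquad n^{-1}Y^\top X=U\Sigma V^\top .$$
Here $U,V$ are orthogonal, and $\Lambda,\Sigma$ are diagonal with entries $\lambda_i,\sigma_i$.

Test inputs have mean zero and covariance $\bar\Lambda\succ0$. Test targets are $y=x\overline W^\top+\epsilon$, with independent, centred noise of finite variance. The generalisation error is $\mathcal L_{\mathcal G}(t)=\frac12\mathbb E\|y-xW(t)^\top\|^2$. Dots denote time derivatives.

## 3 Theory

We first normalise the decoupled dynamics. We then analyse single error curves and pairs of curves, and from these obtain the criterion. All proofs are in Appendix A.

### 3.1 Decoupled dynamics and generalisation error

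Under a decoupled spectral initialisation, $Z=U^\top WV$ stays diagonal (Saxe et al., 2014). Its entries are products $z_i=a_ib_i$ of one scalar from each layer, and $\gamma_i=\eta_ba_i^2-\eta_ab_i^2$ is conserved. With $\eta=\sqrt{\eta_a\eta_b}$, they satisfy (Tarmoun et al., 2021; Olmin and Lindsten, 2024)
$$\dot z_i=\sqrt{\gamma_i^2+4\eta^2z_i^2}\,(\sigma_i-\lambda_iz_i).\tag{1}$$
The case $\eta=0$ is the *one-layer* model, and the case $\gamma_i=0$ is the *balanced* model. We number the active (non-constant) weights $1,\dots,m$.

Let $M=V^\top\bar\Lambda V$ and $\bar Z=U^\top\overline WV$. Expanding $\frac12\mathrm{Tr}\big((Z-\bar Z)M(Z-\bar Z)^\top\big)$ for diagonal $Z$ gives
$$\mathcal L_{\mathcal G}(t)=\frac12\sum_{i=1}^mM_{ii}\big(z_i(t)-\bar z_i\big)^2+\text{const},\qquad \bar z_i=\frac{(\bar ZM)_{ii}}{M_{ii}}.$$
This identity is exact. Olmin and Lindsten use the approximation $M=\Lambda$, which is a special case.

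For $\lambda_i,\sigma_i>0$, put
$$z_i^*=\frac{\sigma_i}{\lambda_i},\quad u_i=\frac{z_i}{z_i^*},\quad\theta_i=\frac{\bar z_i}{z_i^*},\quad\alpha_i=|\gamma_i|\lambda_i,\quad\beta_i=2\eta\sigma_i,\quad r_i=\sqrt{\alpha_i^2+\beta_i^2}.$$
Then
$$\dot u_i=v_i(u_i),\qquad v_i(u)=\sqrt{\alpha_i^2+\beta_i^2u^2}\,(1-u),$$
$$\mathcal L_{\mathcal G}=\sum_iw_i\ell_i+\text{const},\qquad\ell_i=\tfrac12(u_i-\theta_i)^2,\qquad w_i=M_{ii}(z_i^*)^2 .$$
Throughout, we assume
$$\lambda_i,\sigma_i>0,\qquad0\le u_i(0)\le\theta_i\le1,\qquad v_i(u_i(0))>0.\tag{A}$$
This restates conditions (i)–(v) of Olmin and Lindsten, whose $\rho_i$ is $1-\theta_i$. Under (A), $u_i$ is analytic and increases to $1$ with $\dot u_i>0$. It reaches $\theta_i$ at a time $t_i\in[0,\infty]$, where $t_i=\infty$ if $\theta_i=1$.

We call $w_i>0$ the *amplitude* of the curve $\ell_i$. Amplitudes can be varied without changing the curves, for instance through the test variances $M_{ii}$. They are also free when $M=\Lambda$. Indeed, replacing $(\lambda_i,\gamma_i,z_i(0),\bar z_i)$ by $(\lambda_i/c,c\gamma_i,cz_i(0),c\bar z_i)$ preserves $\ell_i$ and multiplies $w_i$ by $c$.

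### 3.2 Epoch-wise double descent in the two-layer model

Write $f_i=\dot\ell_i=(u_i-\theta_i)\dot u_i$, which has the sign of $t-t_i$, and let
$$F=\dot{\mathcal L}_{\mathcal G}=\sum_iw_if_i .$$
The error has *at least $k$ descents* if $F$ takes the alternating signs $-,+,\dots,-$ at $2k-1$ increasing times. *Double descent* means at least two descents. A *peak* is a time $t>0$ at which $F$ changes from positive to negative.

If every $t_i$ is zero, then $F\ge0$. Otherwise $F(0)<0$ and the zeros of $F$ are isolated. In both cases, double descent is equivalent to the existence of a peak.

#### 3.2.1 Analysis of error curves

For $t\ne t_i$, the relative growth rate of the slope of $\ell_i$ is
$$g_i(t)=\frac{\dot f_i(t)}{f_i(t)}=G_i(u_i(t)),\qquad G_i(u)=v_i'(u)+\frac{v_i(u)}{u-\theta_i}.\tag{2}$$
Inflection points record only the sign changes of $g_i$. We need more information, which is carried by
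$$Q_i=g_i^2-3\dot g_i .$$

**Lemma 1.** *Under (A):*

*(a) $G_i$ is strictly decreasing on $(\theta_i,1)$.*

*(b) $\dot Q_i\ge0$ for $t<t_i$, and $\dot Q_i<0$ for $t>t_i$.*

Suppose that $t_i<t_j$. On $(t_i,t_j)$, weight $i$ overfits while weight $j$ is still improving. There we define the *slope ratio* and the *window*
$$R_{ij}=-\frac{f_i}{f_j}>0,\qquad I_{ij}=\{t\in(t_i,t_j):g_i(t)<g_j(t)\}.$$
Since $\dot R_{ij}/R_{ij}=g_i-g_j$, the window is the set where $\dot R_{ij}<0$. It does not depend on the amplitudes.

**Lemma 2.** *Assume (A) and $t_i<t_j$. Then $I_{ij}$ is either empty or a single interval $(\tau_{ij}^-,\tau_{ij}^+)$ with $\tau_{ij}^->t_i$. The function $R_{ij}$ is strictly decreasing on $I_{ij}$, and strictly increasing on each component of $(t_i,t_j)\setminus I_{ij}$.*

*If $t_j<\infty$, then $Q_i=Q_j$ at exactly one time in $(t_i,t_j)$. The window is non-empty if and only if $g_i<g_j$ at that time, and in that case $\tau^+_{ij}<t_j$.*

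#### 3.2.2 Necessary and sufficient condition for epoch-wise double descent

For $t_i<t_j<\infty$, define the *critical gap*
$$\Delta_{ij}=\inf\left\{\int_{\theta_i}^{u}\frac{d\xi}{v_i(\xi)}+\int_{\tilde u}^{\theta_j}\frac{d\xi}{v_j(\xi)}\ :\ \theta_i<u<1,\ \ 0<\tilde u<\theta_j,\ \ G_i(u)<G_j(\tilde u)\right\},$$
with $\inf\emptyset=\infty$. It depends only on the parameters $\alpha,\beta,\theta$ of the two weights. We can now state the main result.

**Theorem 1.** *Consider $m$ active weights following (1), under (A).*

*(a) A time $t$ is a peak of $\mathcal L_{\mathcal G}$ for some choice of amplitudes if and only if*
$$t\in\bigcup_{t_i<t_j}I_{ij}.$$
*Hence, if all windows are empty, there is no double descent for any amplitudes. If some window is non-empty, there is double descent for a non-empty open cone of amplitudes.*

*(b) If $t_i<t_j<\infty$, then $I_{ij}$ is non-empty if and only if $t_j-t_i>\Delta_{ij}$.*

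*(c) Let $m=2$ and $t_1\le t_2$. Double descent occurs if and only if $t_1<t_2$, the window $I_{12}$ is non-empty, and*
$$R_{12}(\tau_{12}^+)<\frac{w_2}{w_1}<R_{12}(\tau_{12}^-).$$
*If $\tau^+_{12}=\infty$, the left-hand side is read as a limit. There is never a third descent.*

Part (a) shows that every necessary condition stated in terms of the curves $\ell_i$ alone is implied by ours. For the inflection condition, the implication takes the following form.

**Corollary 1.** *If $I_{ij}$ is non-empty, then $\ell_i$ or $\ell_j$ has an inflection point in $(t_i,t_j)$. In particular, Theorem 1(a) implies Proposition 3 of Olmin and Lindsten (2024).*

Repeating a weight multiplies its amplitude. Thus part (c) also covers two groups of identical weights, which is the setting of the simulations of Olmin and Lindsten. Since the cone in part (a) is open, it can be reached by repetitions alone.

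In two special cases the windows have closed-form criteria. We write $z_i(\infty)=z_i^*$.

**Proposition 1.** *Assume (A) and $t_i<t_j\le\infty$.*

- ***One-layer dynamics ($\eta=0$).*** *The window $I_{ij}$ is non-empty if and only if $r_i>2r_j$ and*
$$t_j-t_i>\frac{\log(2q)}{r_i}+\frac{\log(q/2)}{r_j},\qquad q=\frac{2r_i-r_j}{r_i-2r_j}.$$
- ***Balanced dynamics ($\gamma_i=\gamma_j=0$) with $\sigma_i=\sigma_j$.*** *The window $I_{ij}$ is non-empty if and only if*
$$\bar z_i\,\bar z_j>4\,z_i(t_j)\,z_j(t_i).\tag{3}$$

To see the size of the improvement, take the balanced parameters of Figure 1 in Olmin and Lindsten (2024). These are $\sigma_i=\sigma_j=2.5$, $\lambda_j=1$, $\theta_i=0.5$, $\theta_j=0.2$ and $z_i(0)=z_j(0)=0.01$. As $\lambda_i$ grows, their condition holds from $\lambda_i\approx9.3$ onwards. Condition (3) reads $K^2-35K+4>0$, where $K=249\lambda_i/(250-\lambda_i)$, and the window opens only at $\lambda_i\approx30.7$. Between these values there is no double descent, whatever the amplitudes.

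#### 3.2.3 Sharp thresholds on the training data

The values $\bar z_i$ are unknown during training. For given training data and initialisation, we therefore call double descent *possible* if it occurs for some amplitudes and some $\bar z_i$ satisfying (A).

**Corollary 2.** *Let all active weights have the same initial value $z_0$ and the same $\gamma_i$.*

*(a) In the one-layer model, double descent is possible if and only if $\lambda_{\max}>2\lambda_{\min}$.*

*(b) In the balanced model with equal singular values, double descent is possible if and only if $\lambda_{\max}>4\lambda_{\min}$.*

*(c) In the balanced model, let $\lambda_i=\lambda$ and $\sigma_i=\sigma\big(1+\delta_i/\log(1/z_0)\big)$, with $\eta,\lambda,\sigma,\delta_i$ fixed. For all sufficiently small $z_0$, double descent is possible if $\delta_{\max}-\delta_{\min}>\log4$, and impossible if $\delta_{\max}-\delta_{\min}<\log4$.*

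With equal singular values, the balanced model thus tolerates twice the condition number of the one-layer model, at every scale of initialisation. It is far more sensitive to the singular values, whose critical relative spread is asymptotically $\log4/\log(1/z_0)$.

## 4 Discussion

Theorem 1 identifies what a second descent requires. At some time, the slope of an overfitting curve must have a smaller relative growth rate than the slope of a curve that is still improving. We end with three related questions and the limits of the analysis.

**Incremental learning.** From a small initialisation, balanced weights are learned in the order of their singular values (Saxe et al., 2014; Gidel et al., 2019). Olmin and Lindsten ask whether this behaviour indicates double descent. When all curves are U-shaped it does, and we obtain a sufficient condition for any number of weights with prescribed amplitudes.

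**Proposition 2.** *In the balanced model, fix $\eta$ and all $\lambda_i$, $\sigma_i$, $w_i$ and $\theta_i\in(0,1)$, and let $z_i(0)=z_0$. If the $\sigma_i$ take $k$ distinct values, there are at least $k$ descents for all sufficiently small $z_0$.*

**The number of descents.** The picture of overlapping bias-variance curves suggests at most one descent per weight. This is correct for one layer and, by Theorem 1(c), for two weights in two layers. In general it is false: six weights can give seven descents.

**Proposition 3.** *Under (A), the one-layer model has at most $m$ descents. For every $k\ge1$, there is a balanced two-layer model satisfying (A), with $M=\Lambda$, that has $3k$ active weights and at least $4k-1$ descents.*

**Deeper models.** In a decoupled network with $L$ layers, $z_i=\prod_{l=1}^La_i^{(l)}$ and
$$\dot a_i^{(l)}=\eta_l\,(\sigma_i-\lambda_iz_i)\prod_{l'\ne l}a_i^{(l')}.\tag{4}$$
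Olmin and Lindsten study a large-$L$ approximation of this system. We treat (4) itself, with $u_i$, $t_i$, $f_i$, $g_i=\dot f_i/f_i$ and the windows defined as before.

**Proposition 4.** *Let all $\lambda_i,\sigma_i,\eta_l,a_i^{(l)}(0)$ be positive, with $u_i(0)\le\theta_i\le1$ and $u_i(0)<1$.*

*(a) At every depth, double descent occurs for some amplitudes if and only if some window is non-empty.*

*(b) For every $L\ge3$, there is such a network, with $M=\Lambda$, that has two active weights and at least three descents.*

The criterion therefore survives at every depth, but from three layers on a window can split.

**Limitations.** For three or more weights with prescribed amplitudes, we have a necessary condition and a sufficient one, but not a single condition that is both. The largest number of descents for $m\ge3$ remains open. Our results concern the existence of descents rather than their size, and they do not cover coupled weights.

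# Supplementary material

## A Theoretical derivations

### A.1 Proof of Lemma 1

We drop the index $i$ and use primes for derivatives in $u$. Put
$$S=\alpha^2+\beta^2u^2,\qquad s=\sqrt S,\qquad y=1-u,\qquad d=u-\theta .$$
Then $v=sy$, and $s,y>0$ at all points considered. The assumption $0\le\theta\le1$ gives $-y\le d\le u$. Also,
$$s'=\frac{\beta^2u}{s},\qquad s''=\frac{\alpha^2\beta^2}{s^3},\qquad s'''=-\frac{3\alpha^2\beta^4u}{s^5}.$$

**Part (a).** Differentiating $G=s'y-s+sy/d$ gives
$$G'=-2s'-\frac sd+\frac y{d^2}\big(s''d^2+s'd-s\big).$$
For $0<d\le u$, we have $s''d^2\le\alpha^2/s$ and $s'd\le\beta^2u^2/s$. These bounds add up to $s$, so $G'<0$.

**Part (b).** By (2), $\dot g=v\,(v''+v'/d-v/d^2)$. Hence, as a function of $u$,
$$Q=v'^2-3vv''-\frac{vv'}d+\frac{4v^2}{d^2}.\tag{5}$$
Differentiating, we find $\dot Q=vQ'=-v\Pi/d^3$, where
$$\Pi=8v^2-9vv'd+(vv')'d^2+(v'v''+3vv''')d^3 .$$
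It suffices to show that $\Pi\ge0$ for $d<0$ and $\Pi>0$ for $d>0$. The coefficients are
$$v^2=Sy^2,\qquad vv'=\beta^2uy^2-Sy,\qquad(vv')'=\beta^2(y^2-4uy)+S,$$
$$\begin{aligned}v'v''+3vv'''&=y^2(s's''+3ss''')-y(2s'^2+10ss'')+2ss'\\&=2\beta^2(u-y)-\frac{8\alpha^2\beta^2y\,(S+\beta^2uy)}{S^2}.\end{aligned}$$
Substituting gives $\Pi=\beta^2\Pi_0+\alpha^2\Pi_1$. We write each of the two factors in two ways:
$$\begin{aligned}\Pi_0&=u^2(y+d)(8y+d)-ud\,(9y^2+4yd-2d^2)+y^2d^2-2yd^3\\&=y^2(u-d)(8u-d)+yd\,(9u^2-4ud-2d^2)+u^2d^2+2ud^3,\\[4pt]\Pi_1&=(y+d)(8y+d)-\frac{8\beta^2yd^3(S+\beta^2uy)}{S^2}\\&=8y^2\Big(1-\frac{\beta^4ud^3}{S^2}\Big)+yd\Big(9-\frac{8\beta^2d^2}S\Big)+d^2 .\end{aligned}$$

If $-y\le d<0$, use the first form of each. Since $9y^2+4yd-2d^2\ge3y^2$, every term is non-negative, and $\Pi\ge0$.

If $0<d\le u$, use the second form of each. Here $9u^2-4ud-2d^2\ge3u^2$ and $\beta^2d^2\le\beta^2ud\le S$. Every term is therefore non-negative, and the last terms are positive. Since $(\alpha,\beta)\ne(0,0)$, we get $\Pi>0$. ∎

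### A.2 Proof of Lemma 2

The argument is a Sturm comparison of $|f_i|^{-1/3}$ and $|f_j|^{-1/3}$. On $(t_i,t_j)$, put
$$H=|f_if_j|^{-1/3}(g_i-g_j).$$
This function has the sign of $\dot R_{ij}$, and
$$\dot H=|f_if_j|^{-1/3}\Big(\dot g_i-\dot g_j-\tfrac13(g_i^2-g_j^2)\Big)=\tfrac13|f_if_j|^{-1/3}(Q_j-Q_i).$$
By Lemma 1(b), $Q_j-Q_i$ is strictly increasing. So $H$ first strictly decreases and then strictly increases, where either phase may be absent. It follows that $I_{ij}=\{H<0\}$ is empty or an open interval, and that $H$ has at most two zeros. This gives the stated monotonicity of $R_{ij}$.

By (2), $g_i\to+\infty$ as $t\downarrow t_i$, while $g_j$ stays bounded. Hence $\tau_{ij}^->t_i$. If $t_j<\infty$, then likewise $g_j\to-\infty$ as $t\uparrow t_j$, and $\tau_{ij}^+<t_j$.

Finally, if $t_j<\infty$, then (5) shows that $Q_j-Q_i$ runs from $-\infty$ to $+\infty$. Its unique zero is the minimiser of $H$. The window is non-empty exactly when $H$ is negative there. ∎

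### A.3 Proof of Theorem 1 and Corollary 1

**Part (a), necessity.** Let $t$ be a peak, so that $F(t)=0$ and $\dot F(t)\le0$. All quantities below are evaluated at $t$.

Suppose that $t$ lies in no window. Then there is a number $h$ such that $g_k\ge h$ whenever $t_k<t$, and $g_k\le h$ whenever $t_k>t$. We have
$$0\ \ge\ \dot F-hF=\sum_{k:\,t_k\ne t}w_kf_k(g_k-h)+\sum_{k:\,t_k=t}w_k\dot u_k^2 .\tag{6}$$
The terms of the first sum are non-negative, and those of the second are positive. Consequently no $t_k$ equals $t$, every $g_k$ equals $h$, and $\dot F=0$.

Since $F$ changes from positive to negative, we must then have $\ddot F=0$ and $\dddot F\le0$. Now
$$\ddot f_k=f_k(g_k^2+\dot g_k),\qquad\dddot f_k=f_k(g_k^3+3g_k\dot g_k+\ddot g_k).$$
From $F=\ddot F=0$ we get $\sum_kw_kf_k\dot g_k=0$. Using also $3\ddot g_k=2h\dot g_k-\dot Q_k$, we obtain
$$\dddot F=\sum_kw_kf_k\ddot g_k=-\frac13\sum_kw_kf_k\dot Q_k .$$
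By Lemma 1(b), $f_k\dot Q_k\le0$ for every $k$, with strict inequality if $f_k>0$. Some $f_k$ is positive, because $F=0$ and no $f_k$ vanishes. Thus $\dddot F>0$, a contradiction.

**Part (a), sufficiency.** Let $t\in I_{ij}$. Set $w_i=1$, set $w_k=\varepsilon$ for $k\ne i,j$, and choose $w_j$ so that $F(t)=0$. As $\varepsilon\downarrow0$,
$$w_j\to R_{ij}(t)>0,\qquad\dot F(t)\to f_i(t)\big(g_i(t)-g_j(t)\big)<0 .$$
For small $\varepsilon$, all amplitudes are positive and $t$ is a peak. Double descent is witnessed by three strict inequalities that are linear and homogeneous in the amplitudes. It therefore holds on an open cone.

**Part (b).** If $t\in I_{ij}$, the pair $(u,\tilde u)=(u_i(t),u_j(t))$ is admissible in the definition of $\Delta_{ij}$. Its two integrals add up to $t_j-t_i$. Decreasing $u$ slightly keeps the pair admissible, so $\Delta_{ij}<t_j-t_i$.

Conversely, take an admissible pair whose integrals $T,\tilde T$ satisfy $T+\tilde T<t_j-t_i$. Put $t=t_j-\tilde T$. Then $t_i+T<t<t_j$, so $u_j(t)=\tilde u$ and $u_i(t)>u$. By Lemma 1(a),
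$$g_i(t)<G_i(u)<G_j(\tilde u)=g_j(t),$$
and $t\in I_{ij}$.

**Part (c).** By part (a), there is no peak unless $t_1<t_2$, and every peak lies in $I_{12}$. On this set,
$$F=w_1|f_2|\,(R_{12}-w_2/w_1).$$
By Lemma 2, a non-empty $I_{12}$ is an open interval on which $R_{12}$ strictly decreases. So a peak exists exactly when $w_2/w_1\in R_{12}(I_{12})$, and it is then unique. Three descents would require two peaks. ∎

**Corollary 1.** If $t\in I_{ij}$, then $g_i(t)<0$ or $g_j(t)>0$. By (2), $g_i\to+\infty$ at $t_i$. At $t_j$, the function $g_j$ tends to $-\infty$ if $\theta_j<1$, and to $-2r_j$ if $\theta_j=1$. Hence $g_k$ changes sign in $(t_i,t_j)$ for $k=i$ or $k=j$. So does $\ddot\ell_k=f_kg_k$. ∎

### A.4 Proof of Proposition 1

**Case $\eta=0$.** Here $v_k(u)=r_k(1-u)$, and (2) becomes
$$g_k(t)=-r_k+\frac{r_k}{e^{r_k(t-t_k)}-1}.$$
This equals $-2r_k$ if $t_k=\infty$. A time $t\in(t_i,t_j)$ lies in the window exactly when $g_i(t)<-h<g_j(t)$ for some $h$. These two inequalities are equivalent to $2r_j<h<r_i$ together with
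$$t-t_i>\frac1{r_i}\log\frac{2r_i-h}{r_i-h},\qquad t_j-t>\frac1{r_j}\log\frac{h-r_j}{h-2r_j}.$$
Let $T(h)$ be the sum of the two right-hand sides, both of which are positive. The window is non-empty exactly when $r_i>2r_j$ and $t_j-t_i>\inf_hT(h)$.

The function $T$ tends to infinity at both ends of $(2r_j,r_i)$, and
$$T'(h)=\frac1{(r_i-h)(2r_i-h)}-\frac1{(h-r_j)(h-2r_j)}$$
vanishes only at $h=\frac23(r_i+r_j)$. At this point the arguments of the logarithms are $2q$ and $q/2$.

**Case $\gamma_i=\gamma_j=0$, $\sigma_i=\sigma_j$.** Here $1/u_k=1+c_ke^{-rt}$, with $c_k>0$ and a common rate $r$. Put
$$\kappa=c_i/c_j,\qquad\phi=u_j/u_i,\qquad\phi_0=\phi(t_i),\qquad\phi_1=\phi(t_j).$$
Condition (3) says that $\phi_1>4\phi_0$.

If $\kappa=1$, then $u_i=u_j$ and $R_{ij}=(u_i-\theta_i)/(\theta_j-u_i)$ is increasing. The window is empty and (3) fails.

If $\kappa\ne1$, the identity $1/u_i-1=\kappa(1/u_j-1)$ gives
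$$u_j=\frac{\phi-\kappa}{1-\kappa},\qquad u_i=\frac{1-\kappa/\phi}{1-\kappa},\qquad R_{ij}=\frac{\kappa^2}{\phi_0}\cdot\frac1{\phi^3}\cdot\frac{\phi-\phi_0}{\phi_1-\phi}.$$
For $\kappa>1$, $\phi$ decreases in time, so (3) fails. Both non-constant factors of $R_{ij}$ are positive and increasing, so the window is empty.

For $\kappa<1$, $\phi$ increases in time, and $dR_{ij}/d\phi$ has the sign of
$$3\phi^2-(4\phi_0+2\phi_1)\phi+3\phi_0\phi_1 .$$
This quadratic has its vertex at $(2\phi_0+\phi_1)/3\in(\phi_0,\phi_1)$. Its discriminant is $4(\phi_1-\phi_0)(\phi_1-4\phi_0)$. It is therefore negative somewhere in $(\phi_0,\phi_1)$ exactly when $\phi_1>4\phi_0$. ∎

### A.5 Proof of Corollary 2 and Proposition 2

By Theorem 1(a), double descent is possible exactly when some admissible choice of the $\theta_k$ opens a window.

**Corollary 2(a).** We have $r_k=|\gamma|\lambda_k$. By Proposition 1, a window requires $\lambda_i>2\lambda_j$. Conversely, if this holds, the choice $\theta_i<1=\theta_j$ opens one.

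**Corollary 2(b).** The function $\phi$ of Appendix A.4 moves monotonically from $\lambda_j/\lambda_i$ to $1$. Thus $\phi_1/\phi_0\le\max(1,\lambda_i/\lambda_j)$. The choice $\theta_i=u_i(0)$, $\theta_j=1$ gives $\phi_1/\phi_0=\lambda_i/\lambda_j$. Now apply (3).

**Corollary 2(c).** Let $\psi(x)=1/(1+e^{-x})$ and $N=\log(1/z_0)$. A balanced weight satisfies
$$u_k(t)=\psi\big(2\eta\sigma_kt-N-\log(z_k^*-z_0)\big).\tag{7}$$
Put $r=2\eta\sigma$ and $t=(N+\log(\sigma/\lambda)+x)/r$. The argument of $\psi$ becomes $(1+\delta_k/N)x+\delta_k+o(1)$, where the error term does not depend on $x$. Hence $u_k\to\psi(x+\delta_k)$ uniformly in $x$ as $z_0\to0$. Also $r_k\to r$.

By (2),
$$g_k=r_k\Big(1-2u_k+\frac{u_k(1-u_k)}{u_k-\theta_k}\Big).$$
On $(t_i,t_j)$, this gives $g_i\ge r_i(2-3u_i)$ and $g_j\le r_j(1-3u_j)$. So, uniformly in time and in $\theta_i,\theta_j$,
$$g_i-g_j\ge r\big(1-3[\psi(x+\delta_i)-\psi(x+\delta_j)]\big)-o(1).\tag{8}$$
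If $\delta_i\le\delta_j$, the square bracket is non-positive. Otherwise its maximum is $\tanh((\delta_i-\delta_j)/4)$, attained at $x=-(\delta_i+\delta_j)/2$. This maximum equals $1/3$ when $\delta_i-\delta_j=\log4$.

If $\delta_{\max}-\delta_{\min}<\log4$, then (8) shows that all windows are empty for small $z_0$. If $\delta_i-\delta_j>\log4$, take $\theta_i=u_i(0)$, which tends to zero, and $\theta_j=1$. At the maximising $x$, (8) is then an equality up to $o(1)$. So $g_i<g_j$ there for small $z_0$. ∎

**Proposition 2.** Let $\sigma$ be one of the singular values, and put $t=(N+x)/(2\eta\sigma)$ with $x$ fixed. By (7), as $z_0\to0$, we have $u_i(t)\to\psi(x-\log z_i^*)$ if $\sigma_i=\sigma$. For all other $i$, $u_i(t)$ tends to $0$ or $1$, so $f_i=r_iu_i(1-u_i)(u_i-\theta_i)\to0$.

Since $0<\theta_i<1$, the limit of $F(t)$ is negative for a sufficiently negative $x$, and positive for a sufficiently positive $x$. Fix two such values for each $\sigma$. For large $N$, the resulting $k$ pairs of times are positive and do not interlace, and $F$ has signs $-,+$ on each pair. ∎

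### A.6 Proof of Proposition 3

In the one-layer model, $F$ is a non-zero linear combination of the functions $e^{-r_it}$ and $e^{-2r_it}$. A non-zero combination of at most $2m$ real exponentials has at most $2m-1$ zeros, by Rolle's theorem and induction. Having $m+1$ descents would require $2m$ zeros.

**Reduction.** For the balanced model, extend the solutions to all $t\in\mathbb R$ and put $x=e^t$. A weight of rate $r$ has the form $u=cx^r/(1+cx^r)$. Its contribution to $F$ is
$$\frac{Ax^{2r}-Bx^r}{(1+cx^r)^3},\qquad A=wr(1-\theta)c^2,\quad B=wr\theta c.\tag{9}$$
All positive $A,B,c,r$ arise in this way, with $w>0$ and $\theta\in(0,1)$. They arise with $M=\Lambda$, by taking $\sigma=r/(2\eta)$ and $\lambda=\sigma^2/w$.

It suffices to find a sum of $3k$ terms (9) with alternating signs $-,+,\dots,-,+$ at $8k-2$ increasing points. Placing the time origin before these points and before all $t_i$ then ensures (A). Only finitely many strict inequalities are involved. We may therefore allow $A$, $B$ or $c$ to vanish, and make them slightly positive at the end.

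We use one observation repeatedly. A sufficiently small change of parameters preserves the signs at finitely many marked points. If it reverses the sign of the function near $x=0$, we can mark one more point to the left of the others.

**A block of three weights.** Let
$$C(x)=\frac{x^2}{(1+x)^3}+\frac12x^{5/2}-(1+\delta)x^{2+\varepsilon}.$$
This is a sum of three terms (9), with rates $1$, $5/4$ and $2+\varepsilon$.

For $\delta=\varepsilon=0$, we have $C(1)=-3/8$, and $C\sim\frac12x^{5/2}$ both at $0$ and at $\infty$. This gives the signs $+,-,+$. Next take a small $\delta>0$, so that $C\sim-\delta x^2$ at $0$. Then take a small $\varepsilon\in(0,1/8)$, so that $C\sim x^2$ at $0$. With these values fixed, $C$ has signs $+,-,+,-,+$ at points $x_1<\dots<x_5$, and $C=O(x^{5/2})$ at $\infty$.

**Joining blocks.** We construct sums $F_k$ of $3k$ terms with the following properties, where $p=(2/7)^{k-1}$.

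1. $F_k$ has alternating signs, starting with $+$, at $8k-3$ marked points.
2. $F_k(x)/x^{2p}$ has a positive, finite limit as $x\to0$.
3. $F_k$ contains terms of rates $p$ and $5p/4$, both with $B=0$.

Take $F_1=C$. Given $F_k$, put $\tilde p=2p/7$. Since $\varepsilon<1/8$,
$$2p>\tfrac54p>(4+2\varepsilon)\tilde p>p>2\tilde p .$$
Make three successive small changes. First make $B$ positive in the term of rate $5p/4$. Then add $Ax^{(4+2\varepsilon)\tilde p}$ with $A>0$. Finally make $B$ positive in the term of rate $p$. Each change reverses the sign near $0$, so we gain three marked points, with signs $-,+,-$. The resulting function $\tilde F$ is $O(x^p)$ at $0$.

For small $\mu>0$, set
$$F_{k+1}(x)=\tilde F(x)+\mu^3C(x^{\tilde p}/\mu).$$
At the points already marked, the added function is $O(\mu^{1/2})$, so their signs persist. At the five points $x=(\mu x_l)^{1/\tilde p}$, we have $\tilde F=O(\mu^{7/2})$, so $F_{k+1}$ has the sign of $C(x_l)$. For small $\mu$ these five points lie to the left of the others. This proves property 1.

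Property 2 follows from $2\tilde p<p$, and property 3 from the form of $C$. The monomial added in the second change serves as the $A$-part of the new term of rate $(2+\varepsilon)\tilde p$, which has $c=0$. So $F_{k+1}$ has $3k+3$ terms.

To finish, make $B$ slightly positive in the term of $F_k$ of rate $5p/4$. This adds a negative point on the left. We obtain $8k-2$ alternating signs, of which $4k-1$ are negative. ∎

### A.7 Proof of Proposition 4

**Part (a).** The states with $z_i=z_i^*$ are equilibria of (4), so $z_i$ stays below $z_i^*$. All layer weights therefore increase, and they remain bounded because their product is bounded. We have
$$\dot z_i=(\sigma_i-\lambda_iz_i)\sum_l\eta_l\prod_{l'\ne l}\big(a_i^{(l')}\big)^2,$$
where the sum is positive and non-decreasing. Thus $u_i$ is analytic, $\dot u_i>0$ and $u_i\to1$. As before, double descent is equivalent to the existence of a peak. The sufficiency argument of Appendix A.3 applies unchanged.

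Conversely, suppose that all windows are empty and that $t$ is a peak. Inequality (6) does not use the form of the dynamics, and it shows that no $t_k$ equals $t$. Near $t$, we can therefore write $F=P_+-P_-$, with the positive functions
$$P_+=\sum_{k:\,t_k<t}w_kf_k,\qquad P_-=\sum_{k:\,t_k>t}w_k|f_k| .$$
Each of $\dot P_\pm/P_\pm$ is a weighted mean of the corresponding $g_k$. Since the windows are empty, $\dot P_+/P_+\ge\dot P_-/P_-$ near $t$. So $P_+/P_-$ is non-decreasing there, and $F$ cannot change from positive to negative.

**Part (b).** Give all layers the same learning rate $\eta$ and, for each $i$, the same initial value. Then (4) reduces to
$$\dot u_i=r_iu_i^p(1-u_i),\qquad p=2-2/L\in(1,2),\qquad r_i=L\eta\,\sigma_i^p\lambda_i^{1-p}.$$
For $M=\Lambda$, we have $w_i=\sigma_i^2/\lambda_i$. The affine map $(\log\sigma_i,\log\lambda_i)\mapsto(\log r_i,\log w_i)$ has determinant $p-2\ne0$, so rates and amplitudes can be chosen freely. Solutions in $(0,1)$ exist for all real $t$ and increase from $0$ to $1$. Formula (2) holds with $v_i(u)=r_iu^p(1-u)$.

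Take $r_1=3$, $r_2=1$, $\theta_2=1$ and, for the moment, $\theta_1=0$. Then
$$g_1=3u_1^{p-1}\big(p+1-(p+2)u_1\big),\qquad g_2=u_2^{p-1}\big(p-(p+2)u_2\big).$$
Fix a solution $u_2$, and times $s<s'$ with $g_2(s)>0>g_2(s')$. Because $p>1$, we can choose $u_1(s')$ so small that $0<g_1<g_2(s)$ on $[s,s']$. Then
$$g_1(s)<g_2(s),\qquad g_1(s')>g_2(s').$$
Both inequalities persist for a small $\theta_1\in(0,u_1(s))$. Fix such a value, and place the time origin before $t_1$.

The ratio $R=R_{12}$ vanishes at $t_1$ and satisfies $\dot R(s)<0<\dot R(s')$. It tends to zero as $t\to\infty$, because $g_1-g_2\to-3+2<0$. Its minimum on $[s,s']$ is attained at an interior point $s''$, and we can choose
$$R(s'')<\frac{w_2}{w_1}<\min\{R(s),R(s')\}.$$
Then $F=w_1|f_2|(R-w_2/w_1)$ has the signs $-,+,-,+,-$ at the times $t_1,s,s'',s'$ and at a sufficiently late time. These are three descents. ∎
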